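\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bb}[1]{\boldsymbol{#1}}

\title{A short proof of the Le Cam distance bound between\\
multivariate hypergeometric and multivariate normal experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ouimet showed that the category counts of $n$ draws without replacement, from a population of size $N\geq n^3/d^2$ split into $d+1$ categories of comparable sizes, are within Le Cam distance $O(d/\sqrt{n})$ of a multivariate normal experiment. This note gives a short, self-contained proof with an explicit constant. The relative entropy of a jittered multinomial vector with respect to the matching normal law reduces to the expected log-factorials of $d+1$ binomial variables, and three moments suffice to bound these because $\log\Gamma$ lies above its cubic Taylor polynomials. The birthday bound then accounts for sampling without replacement. The argument uses no local limit theorem, truncation or tail estimate.

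\medskip\noindent
\emph{Keywords:} multivariate hypergeometric distribution, multinomial distribution, normal approximation, relative entropy, total variation, Le Cam distance, deficiency

\smallskip\noindent
\emph{2020 MSC:} Primary: 62B15, 62E17; Secondary: 60E15, 94A17
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $d,n\in\N$, and write
\[
\mathcal{S}_d^{\circ} := \Big\{\bb{p}\in(0,1)^d : \sum_{i=1}^d p_i<1\Big\},
\qquad
\KK := \Big\{\bb{k}\in\N_0^d : \sum_{i=1}^d k_i\leq n\Big\}.
\]
For $\bb{p}\in\mathcal{S}_d^{\circ}$ and $\bb{k}\in\KK$, put $p_{d+1}:=1-\sum_{i=1}^d p_i$ and $k_{d+1}:=n-\sum_{i=1}^d k_i$. Let $p_{\min}$ and $p_{\max}$ be the smallest and largest of $p_1,\dots,p_{d+1}$. Suppose that an urn holds $N\geq n$ objects, of which $Np_i\in\N$ are in category $i$, and that we record the first $d$ category counts in $n$ draws. Without and with replacement, respectively, the counts have the probability mass functions
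\begin{equation}\label{eq:pmf}
P_{N,n,\bb{p}}(\bb{k}) := \binom{N}{n}^{-1}\prod_{i=1}^{d+1}\binom{Np_i}{k_i},
\qquad
Q_{n,\bb{p}}(\bb{k}) := n!\prod_{i=1}^{d+1}\frac{p_i^{k_i}}{k_i!},
\qquad \bb{k}\in\KK,
\end{equation}
where $\binom{a}{b}=0$ for $b>a$. These are the $\mathrm{Hypergeometric}(N,n,\bb{p})$ and $\mathrm{Multinomial}(n,\bb{p})$ distributions. The second is defined for every $\bb{p}\in\mathcal{S}_d^{\circ}$. Its mean is $n\bb{p}$ and its covariance matrix is $n\Sigma_{\bb{p}}$, with $\Sigma_{\bb{p}}:=\mathrm{diag}(\bb{p})-\bb{p}\bb{p}^{\top}$. To \emph{jitter} a random vector is to add to it an independent uniform vector on $(-1/2,1/2)^d$.

Our goal is a simple proof of the main theorem of Ouimet \cite[Theorem~3]{OuimetHyp}, which bounds the Le Cam distance between the hypergeometric experiment and the $\mathrm{Normal}_d(n\bb{p},n\Sigma_{\bb{p}})$ experiment. This distance is small when an observation from either experiment can be turned, without knowledge of $\bb{p}$, into a near copy of an observation from the other; see Le Cam \& Yang \cite{LeCamYang}.

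The proof in \cite{OuimetHyp} has two parts. The first compares $P_{N,n,\bb{p}}$ with $Q_{n,\bb{p}}$ through a local expansion and a large deviation bound. The second and harder part, the comparison of a jittered multinomial with a normal vector, is quoted from Ouimet \cite[Lemma~3.1]{OuimetMult}. That lemma replaced an induction on the dimension due to Carter \cite{Carter} and saved a factor $\log d$. Its proof restricts the multinomial to a bulk region, applies a local limit theorem with explicit terms up to order $n^{-1}$, estimates joint moments up to order six, and controls the tails and the boundary of the bulk. Bax \& Ouimet \cite[Proposition~2.6]{BaxOuimet} made the same method non-asymptotic, with the total variation bound $8.03\,\tau^{3/2}\sqrt{(d+1)/n}$ for $\tau\geq 1/p_{\min}$ and $n\geq\tau^4$.

We prove both parts from scratch. The point is that a pointwise approximation of the log-likelihood ratio is more than is needed. By Pinsker's inequality, an upper bound on its mean is enough. This mean involves the factorials in $Q_{n,\bb{p}}$ one at a time, and each needs only a lower bound. A cubic polynomial provides such a bound on the whole half-line, so the bulk and the tails never have to be separated.

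The individual devices are known, and the contribution of this note is to combine them. Jittering and rounding are the kernels of Carter \cite{Carter}. Ray \& Schmidt-Hieber \cite{RaySH} computed the relative entropy between a jittered Poisson variable and a normal one from an asymptotic expansion of the Poisson entropy; our first step is the multinomial analogue of their reduction. The cubic minorant of $\log\Gamma$ was used by Johnson, Gavalakis \& Kontoyiannis \cite[Lemma~A.2]{JGK} to compare hypergeometric with multinomial laws. Bounds related to the entropy estimate \eqref{eq:entropy} below were obtained by Adell, Lekuona \& Yu \cite{ALY} for Poisson and binomial laws, and by Kaji \cite{Kaji} for multinomial laws. The birthday comparison of the two sampling schemes is classical; see Freedman \cite{Freedman}. Our proofs do not invoke any result of these papers.

Section~\ref{sec:results} states a relative entropy bound, a total variation bound and the Le Cam distance bound. It also recovers the local expansion of \cite{OuimetHyp}, although we have no need for it. Section~\ref{sec:proofs} proves the statements in the same order.

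\begin{remark}
For probability measures $\mu$ and $\nu$, we write $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$ and $D(\mu\,\|\,\nu):=\int\log(\mathrm{d}\mu/\mathrm{d}\nu)\,\mathrm{d}\mu$. (The $L^1$ convention for the norm doubles the total variation and Le Cam bounds.) Also, $g(x):=\log\Gamma(x+1)$. We take three textbook facts for granted, namely Pinsker's inequality \cite[Lemma~2.5]{Tsybakov}, Stirling's bounds and the trigamma series \cite[6.1.38 and 6.4.10]{AS}:
\begin{gather}
2\,\|\mu-\nu\|^2\leq D(\mu\,\|\,\nu), \label{eq:Pinsker}\\
0\leq g(x)-\Big\{x\log x-x+\frac12\log(2\pi x)\Big\}\leq\frac{1}{12x},\qquad x>0, \label{eq:Stirling}\\
g''(x)=\sum_{j=1}^{\infty}\frac{1}{(x+j)^2},\qquad x>-1. \label{eq:trigamma}
\end{gather}
\end{remark}

\section{Results}\label{sec:results}

We keep the notation of \cite{OuimetHyp} for the laws involved. Thus $\PP_{N,n,\bb{p}}$ is the hypergeometric law, $\QQ_{n,\bb{p}}$ is the $\mathrm{Normal}_d(n\bb{p},n\Sigma_{\bb{p}})$ law, and $\widetilde{\PP}_{N,n,\bb{p}}$ and $\widetilde{\QQ}_{n,\bb{p}}$ are the jittered hypergeometric and jittered multinomial laws. The first result does the work previously done by the multinomial local limit theorem.

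\begin{theorem}[Relative entropy upper bound]\label{thm:KL}
For all $d,n\in\N$ and $\bb{p}\in\mathcal{S}_d^{\circ}$,
\[
D(\widetilde{\QQ}_{n,\bb{p}}\,\|\,\QQ_{n,\bb{p}})\leq\frac{3(d+1)}{4np_{\min}}.
\]
\end{theorem}

Passing to sampling without replacement costs at most the probability that some object is drawn twice.

\begin{theorem}[Total variation upper bound]\label{thm:TV}
For all $d,n,N\in\N$ with $n\leq N$, and all $\bb{p}\in N^{-1}\N^d\cap\mathcal{S}_d^{\circ}$,
\[
\|\widetilde{\PP}_{N,n,\bb{p}}-\QQ_{n,\bb{p}}\|
\leq\frac{n^2}{2N}+\sqrt{\frac{3(d+1)}{8np_{\min}}}
\leq\frac{n^2}{2N}+\frac{d}{\sqrt{n}}\sqrt{\frac{3\,p_{\max}}{2\,p_{\min}}}.
\]
\end{theorem}

The left-hand side is at most $1$, and $\min\{1,x\}\leq\sqrt{x}$ for $x\geq0$. Hence Theorem~\ref{thm:TV} implies \cite[Theorem~2]{OuimetHyp}, and the large deviation sum in that statement can be deleted. Next comes the main theorem, \cite[Theorem~3]{OuimetHyp}, with the explicit constant $C_R=2\sqrt{R}$ and with the hypothesis $n\leq 3N/4$ relaxed to $n\leq N$.

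\begin{theorem}[Le Cam distance upper bound]\label{thm:LeCam}
Let $R\geq1$, and let $d,n,N\in\N$ satisfy $N\geq n$ and $N\geq n^3/d^2$. On the parameter set
\[
\Theta_R:=\big\{\bb{p}\in N^{-1}\N^d\cap\mathcal{S}_d^{\circ} : p_{\max}/p_{\min}\leq R\big\},
\]
assumed nonempty, consider the experiments $\mathscr{P}:=\{\PP_{N,n,\bb{p}}\}_{\bb{p}\in\Theta_R}$ and $\mathscr{Q}:=\{\QQ_{n,\bb{p}}\}_{\bb{p}\in\Theta_R}$. Their deficiencies are
\[
\delta(\mathscr{P},\mathscr{Q}):=\inf_{T_1}\sup_{\bb{p}\in\Theta_R}\|\PP_{N,n,\bb{p}}T_1-\QQ_{n,\bb{p}}\|,
\qquad
\delta(\mathscr{Q},\mathscr{P}):=\inf_{T_2}\sup_{\bb{p}\in\Theta_R}\|\PP_{N,n,\bb{p}}-\QQ_{n,\bb{p}}T_2\|,
\]
where $T_1$ runs over Markov kernels from $\KK$ to $\R^d$, $T_2$ runs over Markov kernels from $\R^d$ to $\KK$, and $\mu T:=\int T(x,\cdot\,)\,\mu(\mathrm{d}x)$. Then
\[
\Delta(\mathscr{P},\mathscr{Q}):=\max\{\delta(\mathscr{P},\mathscr{Q}),\delta(\mathscr{Q},\mathscr{P})\}\leq 2\sqrt{R}\,\frac{d}{\sqrt{n}}.
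\]
\end{theorem}

\begin{remark}
One further citation weakens the condition on $N$. Stam \cite{Stam} (see also \cite[Equation~(6)]{JGK}) proved that
\[
D(P_{N,n,\bb{p}}\,\|\,Q_{n,\bb{p}})\leq\frac{d\,n(n-1)}{2(N-1)(N-n+1)}.
\]
For $n\leq3N/4$, this is at most $2dn^2/N^2$, so by \eqref{eq:Pinsker} the term $n^2/(2N)$ in Theorem~\ref{thm:TV} can be replaced by $\sqrt{d}\,n/N$. By \eqref{eq:Delta.TV} below, $\Delta(\mathscr{P},\mathscr{Q})\leq3\sqrt{R}\,d/\sqrt{n}$ as soon as $N\geq\max\{4n/3,\,n^{3/2}/\sqrt{d}\}$.
\end{remark}

The last statement is independent of the other three. It shows that the local expansion of \cite{OuimetHyp} also has a short proof, to every order. Write $s_r(k):=\sum_{j=0}^{k-1}j^r$.

\begin{proposition}[Local expansion of the log-ratio]\label{prop:local}
Let $m,N\in\N$, $\gamma\in(0,1)$ and $\bb{p}\in N^{-1}\N^d\cap\mathcal{S}_d^{\circ}$. If $\bb{k}\in\KK$ satisfies $k_i\leq\gamma Np_i$ for $1\leq i\leq d+1$, then
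\begin{multline*}
\Bigg|\log\frac{P_{N,n,\bb{p}}(\bb{k})}{Q_{n,\bb{p}}(\bb{k})}-\sum_{r=1}^{m}\frac{1}{rN^r}\bigg[s_r(n)-\sum_{i=1}^{d+1}\frac{s_r(k_i)}{p_i^r}\bigg]\Bigg| \\
\leq\frac{1}{(1-\gamma)N^{m+1}}\bigg[n^{m+2}+\sum_{i=1}^{d+1}\frac{k_i^{m+2}}{p_i^{m+1}}\bigg].
\end{multline*}
\end{proposition}

Since $s_1(k)=k^2/2-k/2$ and $s_2(k)/2=k^3/6-k^2/4+k/12$, the cases $m=1$ and $m=2$ give the two assertions of \cite[Theorem~1]{OuimetHyp}.

\section{Proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:KL}]
Let $\bb{L}\sim\mathrm{Multinomial}(n,\bb{p})$, let $\bb{Y}$ be its jittered version, and let $\phi$ be the density of $\QQ_{n,\bb{p}}$. The density of $\bb{Y}$ equals $Q_{n,\bb{p}}(\bb{k})$ on the unit cube centered at $\bb{k}$, so
\begin{equation}\label{eq:split}
D(\widetilde{\QQ}_{n,\bb{p}}\,\|\,\QQ_{n,\bb{p}})=\EE[\log Q_{n,\bb{p}}(\bb{L})]-\EE[\log\phi(\bb{Y})].
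\end{equation}

\emph{The normal term.} As $\Sigma_{\bb{p}}$ is a rank-one perturbation of a diagonal matrix, we have $\det\Sigma_{\bb{p}}=\prod_{i=1}^{d+1}p_i$ and $(\Sigma_{\bb{p}}^{-1})_{ij}=p_i^{-1}\mathbf{1}_{\{i=j\}}+p_{d+1}^{-1}$. The vector $\bb{Y}$ has mean $n\bb{p}$ and covariance matrix $n\Sigma_{\bb{p}}+I_d/12$. With $c:=\frac12\log\big((2\pi n)^d\prod_{i=1}^{d+1}p_i\big)$, it follows that
\begin{equation}\label{eq:normal}
-\EE[\log\phi(\bb{Y})]=c+\frac{d}{2}+\frac{\mathrm{tr}(\Sigma_{\bb{p}}^{-1})}{24n}\leq c+\frac{d}{2}+\frac{d}{12np_{\min}}.
\end{equation}

\emph{The multinomial term.} Differentiating \eqref{eq:trigamma} twice shows that $g^{(4)}>0$. By Taylor's theorem, for all $x\geq0$ and $\lambda>0$,
\begin{equation}\label{eq:cubic}
g(x)\geq g(\lambda)+g'(\lambda)(x-\lambda)+\frac{g''(\lambda)}{2}(x-\lambda)^2+\frac{g'''(\lambda)}{6}(x-\lambda)^3.
\end{equation}
Comparing the series for $g''$ and $g'''$ with integrals gives
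\[
g''(\lambda)\geq\int_1^{\infty}\frac{\mathrm{d}t}{(\lambda+t)^2}=\frac{1}{\lambda+1}\geq\frac{1}{\lambda}-\frac{1}{\lambda^2},
\qquad
|g'''(\lambda)|\leq\int_0^{\infty}\frac{2\,\mathrm{d}t}{(\lambda+t)^3}=\frac{1}{\lambda^2}.
\]
For $1\leq i\leq d+1$, the count $L_i$ is binomial. It has mean $\lambda_i:=np_i$, variance $\lambda_i(1-p_i)$, and third central moment $\lambda_i(1-p_i)(1-2p_i)\in[-\lambda_i,\lambda_i]$. Take expectations in \eqref{eq:cubic} with $x=L_i$ and $\lambda=\lambda_i$:
\begin{equation}\label{eq:factorial}
\EE[\log L_i!]\geq g(\lambda_i)+\frac{1-p_i}{2}\Big(1-\frac{1}{\lambda_i}\Big)-\frac{1}{6\lambda_i}
\geq g(\lambda_i)+\frac{1-p_i}{2}-\frac{2}{3np_{\min}}.
\end{equation}
Since $\sum_{i=1}^{d+1}(1-p_i)=d$, we get from \eqref{eq:pmf} and \eqref{eq:factorial} that
\[
\EE[\log Q_{n,\bb{p}}(\bb{L})]\leq\bigg\{g(n)+\sum_{i=1}^{d+1}\lambda_i\log p_i-\sum_{i=1}^{d+1}g(\lambda_i)\bigg\}-\frac{d}{2}+\frac{2(d+1)}{3np_{\min}}.
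\]
Now apply \eqref{eq:Stirling} at $n$ and at each $\lambda_i$. The leading terms cancel, because
\[
\sum_{i=1}^{d+1}(\lambda_i\log\lambda_i-\lambda_i)=n\log n-n+\sum_{i=1}^{d+1}\lambda_i\log p_i,
\]
and the next ones add up to $\frac12\log(2\pi n)-\frac12\sum_{i=1}^{d+1}\log(2\pi\lambda_i)=-c$. Therefore
\begin{equation}\label{eq:entropy}
\EE[\log Q_{n,\bb{p}}(\bb{L})]\leq-c-\frac{d}{2}+\frac{1}{12n}+\frac{2(d+1)}{3np_{\min}}.
\end{equation}
By \eqref{eq:split}, \eqref{eq:normal} and \eqref{eq:entropy},
\[
D(\widetilde{\QQ}_{n,\bb{p}}\,\|\,\QQ_{n,\bb{p}})\leq\frac{d}{12np_{\min}}+\frac{1}{12n}+\frac{2(d+1)}{3np_{\min}}\leq\frac{3(d+1)}{4np_{\min}}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:TV}]
Draw $n$ objects from the urn with replacement, and let $E$ be the event that they are all distinct. The jittered count vector has law $\widetilde{\QQ}_{n,\bb{p}}$. Given $E$, the draws form a uniform sample without replacement, so its conditional law is $\widetilde{\PP}_{N,n,\bb{p}}$. Conditioning on $E$ changes the probability of any event by at most $\Pr(E^c)$, and two given draws coincide with probability $1/N$. Hence
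\[
\|\widetilde{\PP}_{N,n,\bb{p}}-\widetilde{\QQ}_{n,\bb{p}}\|\leq\Pr(E^c)\leq\binom{n}{2}\frac{1}{N}\leq\frac{n^2}{2N}.
\]
Theorem~\ref{thm:KL}, \eqref{eq:Pinsker} and the triangle inequality now give the first bound. The second follows from $1\leq(d+1)\,p_{\max}$ and $d+1\leq2d$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:LeCam}]
Let $T_1$ be the jittering kernel. Let $T_2$ send the cube $\bb{k}+(-1/2,1/2)^d$ to $\bb{k}$ for each $\bb{k}\in\KK$, and send the rest of $\R^d$ to an arbitrarily chosen element of $\KK$. Neither kernel depends on $\bb{p}$, and we have $\PP_{N,n,\bb{p}}T_1=\widetilde{\PP}_{N,n,\bb{p}}$ and $\widetilde{\PP}_{N,n,\bb{p}}T_2=\PP_{N,n,\bb{p}}$. Applying $T_2$ cannot increase total variation, so these two kernels show that
\begin{equation}\label{eq:Delta.TV}
\Delta(\mathscr{P},\mathscr{Q})\leq\sup_{\bb{p}\in\Theta_R}\|\widetilde{\PP}_{N,n,\bb{p}}-\QQ_{n,\bb{p}}\|.
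\end{equation}
Put $\varepsilon:=d/\sqrt{n}$. If $\varepsilon>1$, the claim holds because $\Delta(\mathscr{P},\mathscr{Q})\leq1$. Suppose that $\varepsilon\leq1$. The hypothesis $N\geq n^3/d^2$ says that $n^2/N\leq\varepsilon^2$, so Theorem~\ref{thm:TV} bounds \eqref{eq:Delta.TV} by
\[
\frac{\varepsilon^2}{2}+\varepsilon\sqrt{\frac{3R}{2}}\leq2\sqrt{R}\,\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:local}]
Summing the hypotheses on the $k_i$ gives $n\leq\gamma N$. Writing the binomial coefficients in \eqref{eq:pmf} with falling factorials, we obtain the identity
\[
\log\frac{P_{N,n,\bb{p}}(\bb{k})}{Q_{n,\bb{p}}(\bb{k})}=\sum_{i=1}^{d+1}\sum_{j=0}^{k_i-1}\log\Big(1-\frac{j}{Np_i}\Big)-\sum_{j=0}^{n-1}\log\Big(1-\frac{j}{N}\Big).
\]
For $0\leq x\leq\gamma$, the logarithmic series gives $|\log(1-x)+\sum_{r=1}^m x^r/r|\leq x^{m+1}/(1-\gamma)$. Apply this to every term, and use $s_{m+1}(k)\leq k^{m+2}$ to sum the errors.
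\end{proof}

\end{document}
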